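\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\nproof}{\noindent{\bf Proof:\ }}
\newcommand{\nqed}{\hspace*{\fill}$\square$\bigskip}

\begin{document}

\title[A sharp threshold for the causal Monge problem]{A sharp regularity threshold for the causal Monge problem on Wiener space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract: }{\small Let $\nu=L\mu$ be the law of a Brownian motion with bounded drift, $\mu$ being the Wiener measure. Lassalle showed that the causal Monge-Kantorovich problem from $\mu$ to $\nu$, with the Cameron-Martin cost, has a unique optimum, and that this optimum is induced by a map exactly when the underlying stochastic differential equation has a strong solution. We determine which regularity of $L$ forces this to happen. It is enough that the $L^1$ modulus of continuity of $L$, under Gaussian rotations of angle $\theta$, be $o(\theta\sqrt{\log(1/\theta)})$ along some sequence $\theta\to0$. This covers every density which is Sobolev or of bounded variation; the drift need not be bounded, and $L$ may vanish. A variant of Tsirelson's equation shows that $o$ cannot be replaced by $O$. The result comes from a bound, optimal up to a constant factor, on the probability that the optimal plan splits mass. Localized in time, this bound shows that the planar Edwards polymer is the strong solution of its equation.}

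\section*{{}}
Causal optimal transport, introduced by Lassalle in \cite{L}, expresses questions of stochastic calculus as variational problems between laws on path space (see \cite{ABZ}, \cite{CL}, \cite{F22}, \cite{JL} for later developments). In classical transport, regularity of a marginal makes the optimal plan deterministic. Here we prove a statement of this kind for the causal problem on Wiener space, and we find the exact regularity which it requires.

Let $\mu$ be the Wiener measure on $W=C([0,1],\R^d)$, let $H$ be the Cameron-Martin space, and let $\nu=L\mu$ be a probability. It is the law of a weak solution to an equation
\begin{equation}\label{SDE}
dX_t=dB_t+v_t(X)\,dt,\qquad X_0=0,
\end{equation}
whose drift $v$ is determined by $\nu$ and may depend on the whole past. Denote by $\gamma_\nu$ the joint law of $(B,X)$. When the relative entropy $\cH(\nu|\mu)$ is finite, $\gamma_\nu$ is the unique optimum of the \textit{causal Monge-Kantorovich problem}
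\begin{equation}\label{MK}
\inf\left\{\int_{W\times W}|x-y|_H^2\,d\gamma(x,y)\ \middle|\ \gamma\in\Pi_c(\mu,\nu)\right\}=2\cH(\nu|\mu).
\end{equation}
The concluding theorem of \cite{L} (Theorem 4 there) states this for bounded $v$, shows that $\gamma_\nu$ is induced by a map if and only if (\ref{SDE}) has a unique strong solution, and gives a formula for $\gamma_\nu$ when $L$ is in the Sobolev space $\DD_{2,1}$. It does not say for which targets the map exists, even under this last assumption. By Tsirelson's example \cite{T}, it does not always exist.

We give a criterion which involves only the marginal $\nu$. Set
$$\omega_1(L,\theta):=\iint|L(x\cos\theta+y\sin\theta)-L(x)|\,d\mu(x)d\mu(y),$$
and let $s(\nu)$ be the probability that two particles, sent independently by $\gamma_\nu$ from the same $\mu$-distributed point, arrive at different points. Our main result (Theorem~\ref{thmmain}) is that, for every $\nu\ll\mu$,
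\begin{equation}\label{intromain}
s(\nu)\leq 3\sqrt\pi\,\liminf_{\theta\downarrow0}\frac{\omega_1(L,\theta)}{\theta\sqrt{\log(1/\theta)}}.
\end{equation}
When the right hand side vanishes, $\gamma_\nu$ is induced by an adapted map with an adapted inverse, and (\ref{SDE}) has a unique strong solution. In particular, under the assumption $L\in\DD_{2,1}$ of \cite{L}, the \textit{causal Monge problem} is always solved by the optimum of (\ref{MK}). Much less is needed: $L$ may be of bounded variation, or miss one derivative by a logarithmic factor. In the other direction, for each $\alpha\in(0,1]$ there is a bounded drift for which $s(\nu)=\alpha$, while the ratio in (\ref{intromain}) is eventually at most $C\alpha$ (Theorem~\ref{thmsharp}). Thus a bound $\omega_1(L,\cdot)\leq\varphi$ near $0$ guarantees a deterministic plan \textit{if and only if} $\liminf_{\theta\downarrow0}\varphi(\theta)/(\theta\sqrt{\log(1/\theta)})=0$.

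The closest earlier results concern the invertibility of adapted perturbations of the identity. \"Ust\"unel and Zakai \cite{UZ} obtain it when the shift $u=-\int_0^\cdot v_tdt$ is $C^1$ along $H$, or when $u\in\DD_{p,1}(H)$, $p>1$, and the squared Hilbert-Schmidt norm of $\nabla u$ satisfies an exponential integrability condition; they also give localized versions. On the side of the density, Lehec \cite{Leh} treats smooth cylindrical $L$, and \"Ust\"unel \cite{U14} treats $L=e^{-f}$ with $f$ $1$-convex and suitably integrable. In \cite{U09} and \cite{L12}, invertibility of a given shift is characterized by the equality of its energy with the entropy of its law, and Cont and Lim \cite{CL} reduce the existence of bicausal Monge maps to strong existence for an associated equation. For bounded Markovian drifts, strong existence is the theorem of Veretennikov \cite{Ver}. Such structural hypotheses are of another nature than ours, and we do not claim to recover all these results. To our knowledge, the published criteria do not cover general densities in $\DD_{2,1}$, and no threshold has been identified.

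The paper is organized as follows. Section~\ref{s1} fixes the notation and recalls what we use from \cite{L}. Section~\ref{s2} bounds $s(\nu)$ through Sobolev approximations of $L$ (Theorem~\ref{thmbound}). The idea is that when two solutions driven by one Brownian motion separate, their likelihood ratio fluctuates at every scale of the separation, and the gradient of any approximation of $L$ has to account for all these scales. To see this, we interpolate linearly between the two solutions and apply Girsanov's theorem, a device which is familiar for singular equations and has a counterpart in \cite{UZ}. The logarithmic count of scales is in the spirit of Crippa and De Lellis \cite{CDL}. Unlike these works, we never differentiate the drift. Section~\ref{s3} derives (\ref{intromain}), together with criteria in terms of entropy and of Wiener chaos, and Section~\ref{s4} proves that they are sharp. Section~\ref{s5} uses the localization in time in Theorem~\ref{thmbound} to treat the Edwards polymer measure in the plane (Theorem~\ref{thmedwards}), whose potential is not in $\DD_{2,1}$.

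\section{Preliminaries and notation}\label{s1}

\subsection{Framework}
We follow the notation of \cite{L}. The evaluation process on $W$ is $(W_t)$, the identity map is $I_W$, and $(\cF^\eta_t)$ is the usual augmentation of the natural filtration under a probability $\eta$. A plan $\gamma$ with marginals $\mu$ and $\nu$ is written $\gamma(dx,dy)=\mu(dx)\Theta_\gamma^x(dy)$. It is \textit{causal}, $\gamma\in\Pi_c(\mu,\nu)$, if $x\mapsto\Theta^x_\gamma(C)$ is $\cF^\mu_t$-measurable for all $t$ and all $C\in\sigma(W_s,s\leq t)$. The set of adapted maps $U$ with $U_\star\mu=\nu$ is $\cR_a(\mu,\nu)$, and $j(U):=(I_W\times U)_\star\mu$. The \textit{causal Monge problem} is
\begin{equation}\label{Monge}
\inf\left\{\int_W|x-U(x)|_H^2\,d\mu(x)\ \middle|\ U\in\cR_a(\mu,\nu)\right\}.
\end{equation}
Here $|h|_H^2=\int_0^1|\dot h_s|^2ds$ on $H$, and $|\cdot|_H=+\infty$ outside $H$. For $\ell\in(0,1]$ and $h\in H$ we also set
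$$|h|_{H,\ell}:=\sup_{t\in[0,1]}\Big(\int_t^{(t+\ell)\wedge1}|\dot h_s|^2ds\Big)^{1/2}\leq|h|_{H,1}=|h|_H.$$
The letter $C$ denotes finite constants, which may change from line to line.

\subsection{Sobolev spaces and Gaussian rotations}
The norms of $L^p(\mu)$ and of $L^p(\mu,H)$ are both denoted by $\|\cdot\|_p$. A \textit{smooth cylindrical} function is one of the form $F(W_{t_1},\dots,W_{t_n})$ with $F\in C_b^\infty$. For $1\leq p<\infty$, $\DD_{p,1}$ is the closure of these functions for the norm $\|f\|_p+\|\nabla f\|_p$, where $\nabla f=\int_0^\cdot D_sf\,ds$ is the Malliavin derivative (see \cite{Nu}).

On $(W\times W,\mu\otimes\mu)$, for $\theta\in(0,\pi/2)$, put $x_\theta:=x\cos\theta+y\sin\theta$, and
$$\omega_p(f,\theta):=\|f(x_\theta)-f(x)\|_{L^p(\mu\otimes\mu)},\qquad Q_\theta f(x):=\int_Wf(x_\theta)\,d\mu(y).$$
The Ornstein-Uhlenbeck semigroup is $P_t=Q_\theta$, where $\cos\theta=e^{-t}$. We use two classical facts. First, for $f\in L^2(\mu)$, Gaussian integration by parts in $y$ gives $Q_\theta f\in\DD_{2,1}$ and
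\begin{equation}\label{smooth}
|\nabla Q_\theta f|_H\leq\theta^{-1}\big(Q_\theta(f^2)-(Q_\theta f)^2\big)^{1/2};
\end{equation}
if $f\in\DD_{2,1}$, then also $\nabla Q_\theta f=\cos\theta\,Q_\theta\nabla f$. Second, differentiating $f(x_\theta)$ in $\theta$, and using that $x_\theta$ and $\partial_\theta x_\theta$ are independent with law $\mu$ (see \cite{Led}), one has
\begin{equation}\label{rot}
\omega_p(f,\theta)\leq\theta\|\nabla f\|_p,\qquad f\in\DD_{p,1},\quad p=1,2.
\end{equation}

\subsection{The optimal plan and its splitting probability}
Let $\nu=L\mu$ be a probability, and let $(L_t)$ be the $\mu$-a.s.\ continuous martingale $E_\mu[L|\cF_t^\mu]$. By Girsanov's theorem (see \cite{F86}, and Proposition 6 of \cite{L}), there is a predictable process $v$, with $\int_0^1|v_t|^2dt<\infty$ $\nu$-a.s., such that $V:=I_W-\int_0^\cdot v_tdt$ is an $(\cF^\nu_t)$-Brownian motion under $\nu$, and
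\begin{equation}\label{dens}
L_t=\exp\Big(\int_0^tv_s\,dV_s+\frac12\int_0^t|v_s|^2ds\Big)\quad\text{for all }t,\quad\nu\text{-a.s.}
\end{equation}
We take versions of $v_t$ and $L_t$ which depend only on the path up to time $t$. The plan $\gamma_\nu:=(V\times I_W)_\star\nu$ is causal. If $\cH(\nu|\mu):=E_\mu[L\log L]$ is finite, it is the unique optimum of (\ref{MK}) (Proposition 6 and Lemma 5 of \cite{L}).

Solutions to (\ref{SDE}) are always required to satisfy $\int_0^1|v_t(X)|^2dt<\infty$ a.s. By Girsanov's theorem, applied up to the times at which this integral reaches $n$, they all have law $\nu$. Since $B=V(X)$, the pair $(B,X)$ then has law $\gamma_\nu$. An adapted map $U$ is \textit{the unique strong solution} if $U(B)$ solves (\ref{SDE}) for every Brownian motion $B$, and if every solution satisfies $X=U(B)$ a.s.

\begin{definition}
Given $\nu\ll\mu$, let $\Theta$ be the kernel of $\gamma_\nu$. The splitting probability of $\nu$ is
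$$s(\nu):=\int_W(\Theta^x\otimes\Theta^x)(\{(y,y'):y\neq y'\})\,d\mu(x).$$
\end{definition}

The next lemma is the construction of Yamada and Watanabe (see \cite{IW}), as it is used in \cite{L}.

\begin{lemma}\label{lemYW}
Let $\nu\ll\mu$. On some complete stochastic basis $(\Omega,\cA,(\cA_t),\cP)$ there are an $(\cA_t)$-Brownian motion $B$ and two adapted solutions $X,X'$ to (\ref{SDE}), both driven by $B$, such that $\cP(X\neq X')=s(\nu)$. Moreover, $s(\nu)=0$ if and only if $\gamma_\nu=j(U)$ for some $U\in\cR_a(\mu,\nu)$.
\end{lemma}
\nproof Let $(B,X,X')$ be the coordinates on $W^3$ under $\cP:=\mu(dx)\Theta^x(dy)\Theta^x(dy')$, and let $(\cA_t)$ be the usual augmentation of their filtration. For $C,C'\in\sigma(W_s,s\leq t)$, the map $x\mapsto\Theta^x(C)\Theta^x(C')$ is $\cF_t^\mu$-measurable. Hence the increments of $B$ after $t$ are independent of the three coordinates up to $t$, and $B$, being continuous, is an $(\cA_t)$-Brownian motion. Both $(B,X)$ and $(B,X')$ have law $\gamma_\nu$, so that they solve (\ref{SDE}). Finally, $s(\nu)=0$ means that $\Theta^x$ is a.s.\ a Dirac mass $\delta_{U(x)}$, and causality makes $U$ adapted. \nqed

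\section{A bound on the splitting probability}\label{s2}

In this section we follow the two solutions of Lemma~\ref{lemYW} from the instant at which they separate. A function $\kappa(a)$ measures how far their likelihood ratio is from $1$ when their squared Cameron-Martin distance reaches $a$. Lemma~\ref{lemupper} bounds an average of $\kappa$ from above, through any Sobolev approximation of $L$, while Lemma~\ref{lemlower} bounds $\kappa$ from below. Their comparison is Theorem~\ref{thmbound}.

\subsection{Interpolation between two solutions}
Take $B,X,X'$ from Lemma~\ref{lemYW}, and write $E$ for the expectation under $\cP$. Fix $K>0$, $\varepsilon>0$ and $\ell\in(0,1]$. Define
$$T:=\inf\Big\{t:\int_0^t\big(|v_s(X)|^2+|v_s(X')|^2\big)ds\geq K\Big\}\wedge1,$$
and, for $\lambda\in[0,1]$,
$$w:=(v(X')-v(X))1_{[0,T]},\qquad u^\lambda:=v(X)1_{[0,T]}+\lambda w,$$
$$X^\lambda:=B+\int_0^\cdot u^\lambda_sds,\qquad Z_t^\lambda:=\exp\Big(-\int_0^tu^\lambda_sdB_s-\frac12\int_0^t|u_s^\lambda|^2ds\Big).$$
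By convexity $\int_0^1|u_s^\lambda|^2ds\leq K$. Therefore $X^\lambda$ is an $(\cA_t)$-Brownian motion under the probability $Z_1^\lambda\cP$. On $[0,T]$ we have $X^0=X$ and $X^1=X'$, so that (\ref{dens}) gives
\begin{equation}\label{ends}
Z^0_tL_t(X^0)=Z_t^1L_t(X^1)=1,\qquad t\leq T.
\end{equation}
Setting $R_t:=\int_0^t|w_s|^2ds$ and $\xi_t:=\int_0^tw_sdB_s+\int_0^tw_s\cdot u^0_sds$, we also have
\begin{equation}\label{ratio}
Z^0_t/Z_t^\lambda=\exp\big(\lambda\xi_t+\lambda^2R_t/2\big),
\end{equation}
which provides a version of $Z^\lambda$ continuous in $\lambda$. With the convention $\inf\emptyset=\infty$, let
$$\sigma:=\inf\{t\leq1:R_t>0\},\qquad\tau_a:=\inf\{t\leq1:R_t\geq a\},\quad a>0.$$
On $\{\tau_a<\infty\}$ we have $\sigma\leq\tau_a\leq T$ and $R_{\tau_a}=a$. Finally, define
$$\Omega_a:=\{\tau_a<\infty,\ \tau_a\leq\sigma+\ell,\ |\xi_{\tau_a}|+a\leq\varepsilon\}\in\cA_{\tau_a\wedge1},$$
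$$\kappa(a):=E\big[\,|e^{\xi_{\tau_a}+a/2}-1|\,1_{\Omega_a}\big].$$

\begin{lemma}\label{lemupper}
For all $f\in\DD_{1,1}$ and $0<a_0<a_1$,
$$\int_{a_0}^{a_1}\frac{\kappa(a)}{a^{3/2}}\,da\leq\frac{2(1+e^\varepsilon)}{\sqrt{a_0}}\|f-L\|_1+2e^\varepsilon\Big(1+\log\frac{a_1}{a_0}\Big)^{1/2}E_\mu\big[|\nabla f|_{H,\ell}\big].$$
\end{lemma}
\nproof The right hand side is continuous on $\DD_{1,1}$, so we may assume that $f$ is smooth cylindrical. For a bounded Borel function $g$ on $W$, put
$$g_t(x):=\int_Wg(x_{\cdot\wedge t}+y-y_{\cdot\wedge t})\,d\mu(y).$$
Fix $a$, and let $\tau:=\tau_a\wedge1$. The strong Markov property of $X^\lambda$ under $Z^\lambda_1\cP$, together with Bayes' formula, yields
\begin{equation}\label{bayes}
Z^\lambda_\tau\,g_\tau(X^\lambda)=E\big[Z_1^\lambda\,g(X^\lambda)\,\big|\,\cA_\tau\big].
\end{equation}
The same identity holds for $L$ and $L_\tau$ by optional stopping, since $(L_t(X^\lambda))$ is a continuous $(\cA_t)$-martingale under $Z_1^\lambda\cP$. Set $M^i:=Z^i_\tau f_\tau(X^i)$ for $i=0,1$. As $\tau\leq T$ on $\Omega_a$, (\ref{ends}) and (\ref{bayes}) give
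\begin{equation}\label{err}
E\big[|M^i-1|1_{\Omega_a}\big]\leq E\big[Z^i_1\,|f-L|(X^i)\big]=\|f-L\|_1.
\end{equation}

Let $\rho:=Z^0_\tau/Z^1_\tau$. By (\ref{ratio}), on $\Omega_a$ we have $\rho=e^{\xi_{\tau_a}+a/2}$, and $Z_\tau^0\leq e^\varepsilon Z_\tau^\lambda$ for all $\lambda\in[0,1]$. Since $X^\lambda_{\cdot\wedge\tau}=X^0_{\cdot\wedge\tau}+\lambda\int_0^{\cdot\wedge\tau}w_sds$, we can differentiate $f_\tau(X^\lambda)$ in $\lambda$, path by path. On $\Omega_a$ this gives
$$|\rho M^1-M^0|=Z^0_\tau\,|f_\tau(X^1)-f_\tau(X^0)|\leq e^\varepsilon\int_0^1\!\!\int_0^\tau|w_s|\,Z_\tau^\lambda\,(|D_sf|)_\tau(X^\lambda)\,ds\,d\lambda.$$
For each $s$, the variable $1_{\Omega_a}1_{\{s\leq\tau\}}|w_s|$ is $\cA_\tau$-measurable. Hence (\ref{bayes}), with $g=|D_sf|$, yields
$$E\big[|\rho M^1-M^0|1_{\Omega_a}\big]\leq e^\varepsilon E\Big[1_{\Omega_a}\int_0^\tau|w_s|\,G_s\,ds\Big],\qquad G_s:=\int_0^1Z_1^\lambda\,|D_sf(X^\lambda)|\,d\lambda.$$
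Note that $G$ does not depend on $a$. Let $J:=[\sigma,\sigma+\ell]\cap[0,1]$, with $J=\emptyset$ if $\sigma=\infty$. Before $\sigma$, $w$ vanishes a.e.; on $\Omega_a$, $s\leq\tau$ implies $s\leq\sigma+\ell$ and $R_s\leq a$. From (\ref{err}), and from $|\rho-1|\leq\rho|M^1-1|+|M^0-1|+|\rho M^1-M^0|$, we obtain
\begin{equation}\label{onescale}
\kappa(a)\leq(1+e^\varepsilon)\|f-L\|_1+e^\varepsilon E\Big[\int_J1_{\{R_s\leq a\}}|w_s|\,G_s\,ds\Big].
\end{equation}

We integrate (\ref{onescale}) against $a^{-3/2}da$ on $[a_0,a_1]$. The first term gives the first term of the statement. For the second one, we have
$$\int_{a_0}^{a_1}1_{\{R_s\leq a\}}\,a^{-3/2}da\leq2\,(R_s\vee a_0)^{-1/2}\,1_{\{R_s\leq a_1\}}.$$
Since $dR_s=|w_s|^2ds$, the Cauchy-Schwarz inequality gives
$$\int_J1_{\{R_s\leq a_1\}}\frac{|w_s|\,G_s}{\sqrt{R_s\vee a_0}}\,ds\leq\Big(\int_0^{a_1}\frac{dr}{r\vee a_0}\Big)^{1/2}\Big(\int_JG_s^2ds\Big)^{1/2},$$
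and the integral in $r$ equals $1+\log(a_1/a_0)$. Finally, $J$ is an interval of length at most $\ell$, so that by Minkowski's inequality
$$E\Big[\Big(\int_JG_s^2ds\Big)^{1/2}\Big]\leq\int_0^1E\big[Z_1^\lambda\,|\nabla f(X^\lambda)|_{H,\ell}\big]d\lambda=E_\mu\big[|\nabla f|_{H,\ell}\big].$$
\nqed

\begin{lemma}\label{lemlower}
We have $\liminf_{a\downarrow0}\kappa(a)/\sqrt a\geq\sqrt{2/\pi}\;\cP(R_1>0)$.
\end{lemma}
\nproof By the Dambis-Dubins-Schwarz theorem (see \cite{RY}, Chapter V), on an extension of the probability space there is a real Brownian motion $\beta$ such that $\int_0^tw_sdB_s=\beta_{R_t}$. Let $S:=\{R_1>0\}$. Each $\Omega_a$ is contained in $S$. On $S$, $\tau_a$ is finite for small $a$ and decreases to $\sigma$, whence
$$|\xi_{\tau_a}-\beta_a|=\Big|\int_\sigma^{\tau_a}w_s\cdot u_s^0\,ds\Big|\leq\sqrt a\,\Big(\int_\sigma^{\tau_a}|u^0_s|^2ds\Big)^{1/2}=o(\sqrt a).$$
Since $\beta_a=O(a^{1/3})$ a.s., it follows that $1_{\Omega_a}\to1_S$, and that
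$$a^{-1/2}\big(|e^{\xi_{\tau_a}+a/2}-1|\,1_{\Omega_a}-|\beta_a|\,1_S\big)\longrightarrow0\quad\text{a.s.}$$
For each $n\geq1$, bounded convergence then gives
$$\liminf_{a\downarrow0}\frac{\kappa(a)}{\sqrt a}\geq\liminf_{a\downarrow0}E\Big[\Big(\frac{|\beta_a|}{\sqrt a}\wedge n\Big)1_S\Big].$$
By backward martingale convergence and Blumenthal's zero-one law, $\cP(S\,|\,\beta_r,r\leq a)$ tends to $\cP(S)$ in $L^1$. The right hand side is therefore $E[|\beta_1|\wedge n]\,\cP(S)$, and we let $n\to\infty$. \nqed

\subsection{The bound in terms of Sobolev approximations}

\begin{theorem}\label{thmbound}
Let $\nu=L\mu$ be a probability, and let $\ell\in(0,1]$. Assume that $f_n\in\DD_{1,1}$ and $\delta_n\in(0,1)$ satisfy $\|f_n-L\|_1\leq\delta_n\to0$. Then
\begin{equation}\label{bound}
s(\nu)\leq\sqrt\pi\,\liminf_{n\to\infty}\frac{E_\mu\big[|\nabla f_n|_{H,\ell}\big]}{\sqrt{\log(1/\delta_n)}}.
\end{equation}
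\end{theorem}
\nproof Denote by $A$ the lower limit in (\ref{bound}), and take $c<\sqrt{2/\pi}\,\cP(R_1>0)$. By Lemma~\ref{lemlower}, there is $a_1>0$ such that $\kappa(a)\geq c\sqrt a$ on $(0,a_1]$. For large $n$, Lemma~\ref{lemupper} with $a_0=\delta_n^2$ gives
$$c\log\frac{a_1}{\delta_n^2}\leq2(1+e^\varepsilon)+2e^\varepsilon\Big(1+\log\frac{a_1}{\delta_n^2}\Big)^{1/2}E_\mu\big[|\nabla f_n|_{H,\ell}\big].$$
Dividing by $2\log(1/\delta_n)$ and taking the lower limit, we get $c\leq\sqrt2\,e^\varepsilon A$. Since $c$ and $\varepsilon$ are arbitrary, $\cP(R_1>0)\leq\sqrt\pi A$. The event $\{R_1>0\}$ contains $\{X\neq X',\,T=1\}$, and $\cP(T=1)\to1$ as $K\to\infty$. Hence $s(\nu)=\cP(X\neq X')\leq\sqrt\pi A$. \nqed

\section{The causal Monge problem, under regularity of the target}\label{s3}

We now express Theorem~\ref{thmbound} through the modulus of continuity of $L$. The natural approximation $Q_\theta L$ is not suitable, because (\ref{smooth}) is an $L^2$ estimate. Lemma~\ref{lemapprox} smooths each level set of $L$ separately instead. This yields Theorem~\ref{thmmain}, and Corollary~\ref{cor} lists cases in which it applies.

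\subsection{Approximation of the density}
For a single set, the idea of bounding a surface area by a noise sensitivity, after smoothing and thresholding, comes from the work of Kothari, Nayyeri, O'Donnell and Wu \cite{KNOW} and of Neeman \cite{N}.

\begin{lemma}\label{lemapprox}
Given a non-negative $L\in L^1(\mu)$ and $\theta\in(0,\pi/2)$, there exists $f\in\DD_{1,1}$ such that
$$\|f-L\|_1\leq\tfrac32\,\omega_1(L,\theta),\qquad\|\nabla f\|_1\leq3\,\omega_1(L,\theta)/\theta.$$
\end{lemma}
\nproof Let $\chi(z):=3z^2-2z^3$ on $[0,1]$. This function fixes $0$ and $1$, and $\chi'(z)=6z(1-z)\leq3/2$. Given a Borel set $A$, put $g:=Q_\theta1_A$. For fixed $x$, the sign of $1_A(x_\theta)-1_A(x)$ does not change with $y$, so that $\|g-1_A\|_1=\omega_1(1_A,\theta)$. By (\ref{smooth}) we have $|\nabla g|_H\leq1/(2\theta)$, and moreover $g(1-g)\leq|g-1_A|$. Hence
\begin{equation}\label{sets}
\|\chi(g)-1_A\|_1\leq\tfrac32\,\omega_1(1_A,\theta),\qquad\|\nabla\chi(g)\|_1\leq3\,\omega_1(1_A,\theta)/\theta.
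\end{equation}
Take $A_r:=\{L>r\}$, so that $L=\int_0^\infty1_{A_r}dr$ and $\omega_1(L,\theta)=\int_0^\infty\omega_1(1_{A_r},\theta)\,dr$. The map $r\mapsto1_{A_r}$ is right-continuous in $L^2(\mu)$. Thus $r\mapsto\chi(Q_\theta1_{A_r})$ is right-continuous in $\DD_{1,1}$, and by (\ref{sets}) its norm is integrable. The Bochner integral $f:=\int_0^\infty\chi(Q_\theta1_{A_r})\,dr$ has the required properties, by integrating (\ref{sets}) in $r$. \nqed

\subsection{Existence of the causal Monge map}

\begin{theorem}\label{thmmain}
For any probability $\nu=L\mu$, we have
$$s(\nu)\leq3\sqrt\pi\,m(\nu),\qquad\text{where}\quad m(\nu):=\liminf_{\theta\downarrow0}\frac{\omega_1(L,\theta)}{\theta\sqrt{\log(1/\theta)}}.$$
If $m(\nu)=0$, there exists $U\in\cR_a(\mu,\nu)$ with the following properties.
\begin{enumerate}[(i)]
\item $\gamma_\nu=j(U)$. Moreover $V\circ U=I_W$ $\mu$-a.s., and $U\circ V=I_W$ $\nu$-a.s.
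\item $U$ is the unique strong solution to (\ref{SDE}).
\item If $\cH(\nu|\mu)<\infty$, then $U$ is the unique solution to the causal Monge problem (\ref{Monge}), and the value of this problem is $2\cH(\nu|\mu)$.
\end{enumerate}
\end{theorem}
\nproof We may assume that $m(\nu)$ is finite. Let $\theta_n\to0$ realize the lower limit, and let $f_n$ be given by Lemma~\ref{lemapprox} for $\theta_n$. Then $\|f_n-L\|_1\leq\delta_n:=C\theta_n\sqrt{\log(1/\theta_n)}$, and $\log(1/\delta_n)\sim\log(1/\theta_n)$. Theorem~\ref{thmbound} with $\ell=1$ gives the inequality.

The remaining assertions only use $s(\nu)=0$. By Lemma~\ref{lemYW}, $\gamma_\nu=j(U)$ for some $U\in\cR_a(\mu,\nu)$. Thus both $y=U(x)$ and $x=V(y)$ hold $\gamma_\nu$-a.s., which is $(i)$. The identity $V\circ U=I_W$ says that $U(B)$ solves (\ref{SDE}). Any solution $(B,X)$ has law $\gamma_\nu$, so that $X=U(B)$; this is $(ii)$. Finally, $j$ embeds $\cR_a(\mu,\nu)$ in $\Pi_c(\mu,\nu)$ and preserves the cost, and $\gamma_\nu$ is the unique optimum of (\ref{MK}), whence $(iii)$. \nqed

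We say that $L$ has \textit{bounded variation} if it is the limit in $L^1(\mu)$ of a sequence which is bounded in $\DD_{1,1}$ (see \cite{FH}). This includes every $L\in\DD_{p,1}$, $p\geq1$, and $L=1_A/\mu(A)$ for every set $A$ of positive measure and finite Gaussian perimeter. We write $P_t\nu:=(P_tL)\mu$, and $J_n$ denotes the projection on the $n$-th Wiener chaos.

\begin{corollary}\label{cor}
We have $m(\nu)=0$, and the conclusions of Theorem~\ref{thmmain} hold, in each of the following cases.
\begin{enumerate}[(i)]
\item $L$ has bounded variation.
\item $\cH(\nu|\mu)<\infty$, and $\displaystyle\liminf_{t\downarrow0}\frac{\cH(\nu|\mu)-\cH(P_t\nu|\mu)}{t\log(1/t)}=0$.
\item $L\in L^2(\mu)$, and $\displaystyle\sum_{n\geq2}\frac n{\log n}\|J_nL\|_2^2<\infty$.
\end{enumerate}
\end{corollary}
\nproof In case $(i)$, (\ref{rot}) passes to the limit and gives $\omega_1(L,\theta)\leq C\theta$.

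For $(ii)$, let $(Y_t)$ be the stationary Ornstein-Uhlenbeck process on $W$. The variables $L(Y_0)$ and $P_tL(Y_t)=E[L(Y_0)|Y_t]$ are probability densities. The relative entropy of the first with respect to the second is $e_t:=\cH(\nu|\mu)-\cH(P_t\nu|\mu)$. By Pinsker's inequality, $E|L(Y_0)-P_tL(Y_t)|\leq\sqrt{2e_t}$. By reversibility, the same bound holds with $Y_{2t}$ in place of $Y_0$. Hence $\omega_1(L,\theta)\leq2\sqrt{2e_t}$ when $\cos\theta=e^{-2t}$, and then $\theta^2\sim4t$.

For $(iii)$, put $r:=\theta^{-2}\geq3$. Since $\omega_2(L,\theta)^2=2\sum_n(1-\cos^n\theta)\|J_nL\|_2^2$, we have
$$\frac{\omega_1(L,\theta)^2}{\theta^2\log(1/\theta)}\leq4\sum_{n\geq1}\frac{r\wedge n}{\log r}\,\|J_nL\|_2^2.$$
Each term tends to $0$ as $r\to\infty$, and $(r\wedge n)/\log r\leq n/\log n$ for $n\geq3$. We conclude by dominated convergence. \nqed

\begin{remark}
In the setting of Theorem 4 of \cite{L}, with $L\in\DD_{2,1}$, one has $V=I_W-\pi^\nu\nabla\log L$, where $\pi^\nu$ is the projection on the adapted elements of $L^2(\nu,H)$. By Corollary~\ref{cor}, this map is always a.s.\ invertible, and its inverse solves the causal Monge problem.
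\end{remark}

\begin{remark}
Theorem 12 of the arXiv version of \cite{U14} asserts that there is no strong solution when $L=1_A/\mu(A)$, with $A$ convex along $H$ and $0<\mu(A)<1$. This would contradict Corollary~\ref{cor}~$(i)$, but it already fails for the half-space $A=\{W_1>0\}$, with $d=1$. There the drift is $\partial_z\log\Phi(z/\sqrt{1-t})$, $\Phi$ being the normal distribution function. It is Lipschitz in $z$, uniformly for $t\leq t_0<1$, so that It\^o's theorem provides a strong solution.
\end{remark}

\section{Sharpness of the threshold}\label{s4}

The example of this section is Tsirelson's equation \cite{T}, with the fractional part replaced by a tent map. The tent map still preserves the uniform law, which rules out strong solutions. It is also Lipschitz, which places the density at the threshold (Proposition~\ref{proptent}). Switching this drift on with a given probability yields Theorem~\ref{thmsharp}. We take $d=1$; in higher dimension, the construction is applied to the first coordinate.

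\subsection{A Tsirelson equation at the threshold}
For $k\geq0$, let $t_k:=2^{-k}$ and $I_k:=(t_{k+1},t_k]$, and let $q_k(x):=(x(t_k)-x(t_{k+1}))/t_{k+1}$ be the mean slope of $x$ on $I_k$. With $\psi(z):=2\,\mathrm{dist}(z,\mathbb Z)\in[0,1]$, define the predictable drift
\begin{equation}\label{tent}
v_t(x):=\psi(q_{k+1}(x)),\qquad t\in I_k.
\end{equation}
Set $\Lambda:=\int_0^1v_tdW_t-\frac12\int_0^1v_t^2dt$ and $L_*:=e^\Lambda$. Then $\nu_*:=L_*\mu$ is the law of the solutions to (\ref{SDE}) with this drift.

\begin{proposition}\label{proptent}
For $\mu$-a.e.\ $x$, the measure $\Theta^x_{\gamma_{\nu_*}}$ has no atom, so that $s(\nu_*)=1$. For every $p\in[1,\infty)$ there is a constant $C_p$ such that
\begin{equation}\label{modtent}
\omega_p(\Lambda,\theta)+\omega_p(L_*,\theta)\leq C_p\,\theta\sqrt{\log(1/\theta)},\qquad0<\theta\leq1/2.
\end{equation}
\end{proposition}
\nproof Let $B$ be a Brownian motion. Given $n$, take $\zeta_n$ uniform on $[0,1]$ and independent of $B$, and define $\zeta_{n-1},\dots,\zeta_0$ by
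\begin{equation}\label{rec}
\zeta_k=\psi\big(q_{k+1}(B)+\zeta_{k+1}\big).
\end{equation}
For every real $c$, the map $z\mapsto\psi(c+z)$ preserves the uniform law on $[0,1]$. Therefore each $\zeta_k$ is again uniform and independent of $B$. The laws of $(B,\zeta_0,\dots,\zeta_n)$ are thus consistent in $n$, and Kolmogorov's theorem provides $(B,(\zeta_k)_{k\geq0})$ satisfying (\ref{rec}) for all $k$.

Let $\cA_t$ be generated by $(B_s)_{s\leq t}$ and by the $\zeta_k$ with $t_{k+1}\leq t$. For $k\leq n$, the vector $(\zeta_k,\dots,\zeta_n)$ is a function of $\zeta_n$ and of $(B_s)_{s\leq t_{k+1}}$. Hence $B$ is an $(\cA_t)$-Brownian motion. The process $X:=B+\int_0^\cdot\sum_k\zeta_k1_{I_k}(t)\,dt$ is adapted, and $q_{k+1}(X)=q_{k+1}(B)+\zeta_{k+1}$. By (\ref{rec}) it solves (\ref{SDE}) with the drift (\ref{tent}), so that $(B,X)$ has law $\gamma_{\nu_*}$. Since $\psi(q_1(X))=\zeta_0$ is uniform and independent of $B$, the conditional law of $X$ given $B$ has no atom.

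To prove (\ref{modtent}) we may assume $p\geq2$. Norms are now taken under $\mu\otimes\mu$. In the filtration of $(x,y)$, both $x$ and $x_\theta$ are Brownian motions, and $x_\theta-x$ is a Brownian motion of variance $2(1-\cos\theta)\leq\theta^2$. Put $\Delta_t:=v_t(x_\theta)-v_t(x)$. Since $\psi$ is Lipschitz with values in $[0,1]$, we have $\|\Delta_t\|_p^2\leq1\wedge(C_p2^k\theta^2)$ on $I_k$. Hence
$$\int_0^1\|\Delta_t\|_p^2\,dt\leq\sum_{k\geq0}2^{-k}\wedge(C_p\theta^2)\leq C_p\,\theta^2\log(1/\theta).$$
On the other hand,
$$\Lambda(x_\theta)-\Lambda(x)=\int_0^1\Delta_t\,dx_\theta(t)+\int_0^1v_t(x)\,d(x_\theta-x)(t)-\frac12\int_0^1\Delta_t\big(v_t(x_\theta)+v_t(x)\big)dt.$$
The inequalities of Burkholder-Davis-Gundy and of Minkowski give the bound on $\omega_p(\Lambda,\theta)$. As $v$ is bounded, $L_*$ has moments of all orders. From $|e^a-e^b|\leq|a-b|(e^a+e^b)$ we get $\omega_p(L_*,\theta)\leq2\|L_*\|_{2p}\,\omega_{2p}(\Lambda,\theta)$, which completes the proof. \nqed

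\subsection{The moduli which force a deterministic plan}

\begin{theorem}\label{thmsharp}
There is a constant $C$ such that, for every $\alpha\in(0,1]$, some probability $\nu_\alpha=L_\alpha\mu$, whose drift is bounded by $\sqrt2$, satisfies
$$s(\nu_\alpha)=\alpha,\qquad\limsup_{\theta\downarrow0}\frac{\omega_1(L_\alpha,\theta)}{\theta\sqrt{\log(1/\theta)}}\leq C\alpha.$$
Consequently, for any function $\varphi:(0,1/2]\to(0,\infty)$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\liminf_{\theta\downarrow0}\varphi(\theta)/(\theta\sqrt{\log(1/\theta)})=0$.
\item The plan $\gamma_\nu$ is induced by a map, for every probability $\nu=L\mu$ such that $\omega_1(L,\theta)\leq\varphi(\theta)$ for all small $\theta$.
\item Some $U\in\cR_a(\mu,\nu)$ attains the value $2\cH(\nu|\mu)$, for every such $\nu$ whose drift is bounded.
\end{enumerate}
\end{theorem}
\nproof Choose $c\in[-\infty,\infty)$ such that $A:=\{W_{1/2}>c\}$ has measure $\alpha$. Under $\mu$, the path $\widetilde x(t):=\sqrt2\,\big(x(\frac{1+t}2)-x(\frac12)\big)$ is a Brownian motion independent of $\cF^\mu_{1/2}$. Define
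$$L_\alpha(x):=1+1_A(x)\big(L_*(\widetilde x)-1\big).$$
The drift of $\nu_\alpha$ vanishes up to time $1/2$. After this time it equals $\sqrt2\,1_A(x)\,v_{2t-1}(\widetilde x)$, with $v$ given by (\ref{tent}). The kernel of $\gamma_{\nu_\alpha}$ is thus a Dirac mass outside $A$, and by Proposition~\ref{proptent} it has no atom on $A$. Hence $s(\nu_\alpha)=\alpha$. By independence,
$$\omega_1(L_\alpha,\theta)\leq\alpha\,\omega_1(L_*,\theta)+2\,\omega_1(1_A,\theta),$$
and the last term is $O(\theta)$, because $1_A$ has bounded variation. The first claim follows from (\ref{modtent}).

By Theorem~\ref{thmmain}, $(i)$ implies $(ii)$, and $(ii)$ implies $(iii)$ since $\gamma_\nu$ is optimal. If $(i)$ fails, then for $\alpha$ small enough we have $\omega_1(L_\alpha,\cdot)\leq\varphi$ near $0$. The unique optimum of (\ref{MK}) for $\nu_\alpha$ is not induced by a map, so that $(iii)$ fails. \nqed

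\begin{remark}
The measure $\nu_*$ also shows that the logarithms in Corollary~\ref{cor} cannot be improved. Let $\cos\theta=e^{-t}$. From $\cH(P_t\nu_*|\nu_*)\geq0$, and from the symmetry of the pair $(x,x_\theta)$, we get
$$\cH(\nu_*|\mu)-\cH(P_t\nu_*|\mu)\leq E_{\mu\otimes\mu}\big[L_*(x)(\Lambda(x)-\Lambda(x_\theta))\big]\leq\tfrac12\,\omega_2(L_*,\theta)\,\omega_2(\Lambda,\theta),$$
which is $O(t\log(1/t))$. Next, (\ref{modtent}) with $\theta=N^{-1/2}$ gives $\sum_{n\leq N}n\|J_nL_*\|_2^2\leq C\log N$. Summing over the blocks $2^{2^k}\leq n<2^{2^{k+1}}$, we see that $\sum_{n\geq2}n(\log n)^{-1-\varepsilon}\|J_nL_*\|_2^2$ is finite for every $\varepsilon>0$.
\end{remark}

\section{Application to the planar polymer measure}\label{s5}

In the example of Section~\ref{s4}, the logarithmic divergence of the gradient is concentrated at one instant. When it is spread out in time, the parameter $\ell$ in Theorem~\ref{thmbound} still gives a deterministic plan. We show that this applies to the Edwards model of a self-repelling path, which has no Markov structure, and whose potential is not in $\DD_{2,1}$ (see \cite{AHZ}). Lemma~\ref{lemsilt} is the estimate on the gradient, and Theorem~\ref{thmedwards} the conclusion.

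\subsection{Framework of this section}
Here $d=2$, $p_t(z):=(2\pi t)^{-1}e^{-|z|^2/2t}$, and
$$\Gamma_\varepsilon:=\int_0^1\!\!\int_0^tp_\varepsilon(W_t-W_u)\,du\,dt-E_\mu\Big[\int_0^1\!\!\int_0^tp_\varepsilon(W_t-W_u)\,du\,dt\Big].$$
We use Varadhan's theorem \cite{Var}; see also \cite{BOSS} for the rate, and \cite{BC} for the tails. It states that there are $\Gamma\in L^2(\mu)$, the \textit{renormalized self-intersection local time}, and $c>0$, such that
\begin{equation}\label{varadhan}
\|\Gamma_\varepsilon-\Gamma\|_2\leq C\varepsilon^c\ \text{ for }\varepsilon\leq1,\qquad E_\mu[e^{-g\Gamma}]<\infty\ \text{ for all }g>0.
\end{equation}
The \textit{Edwards measure} with coupling constant $g>0$ is $\nu^g:=e^{-g\Gamma}\mu/E_\mu[e^{-g\Gamma}]$. Its density is square integrable, so that its entropy is finite. The proof of the next lemma uses a decomposition of Tanaka type, a method which Rosen \cite{R} applied to $\Gamma$ itself.

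\begin{lemma}\label{lemsilt}
For $0<\varepsilon\leq1/2$, we have $\sup_{s\in[0,1]}\|D_s\Gamma_\varepsilon\|_4\leq C\sqrt{\log(1/\varepsilon)}$.
\end{lemma}
\nproof Fix $s$ and $i\in\{1,2\}$. The processes $\beta_t:=W_{s+t}-W_s$, $t\leq1-s$, and $\beta'_u:=W_s-W_{s-u}$, $u\leq s$, are independent Brownian motions. The $i$-th component of $D_s\Gamma_\varepsilon$ is
$$Y=\int_0^{1-s}\!\!\int_0^s\partial_ip_\varepsilon(\beta_t+\beta'_u)\,du\,dt.$$
Put $k_{a,b}(z):=\int_a^{1-s}\!\int_b^s\partial_ip_{\varepsilon+(t-a)+(u-b)}(z)\,du\,dt$, and note that $k_{0,0}(0)=0$. We apply It\^o's formula and the heat equation, first in $\beta$ conditionally on $\beta'$, and then in $\beta'$ conditionally on $\beta$. All the integrands are bounded, so that the stochastic Fubini theorem gives
\begin{align*}
Y={}&\int_0^{1-s}\nabla k_{a,0}(\beta_a)\,d\beta_a+\int_0^s\nabla k_{0,b}(\beta'_b)\,d\beta'_b\\
&+\int_0^{1-s}\Big(\int_0^s\nabla^2k_{a,b}(\beta_a+\beta'_b)\,d\beta'_b\Big)d\beta_a=:Y_1+Y_2+Y_3,
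\end{align*}
where, within this proof, $\nabla$ is the gradient on $\R^2$. From $|\nabla^np_r(z)|\leq Cr^{-1-n/2}e^{-|z|^2/4r}$, we get
$$|\nabla^nk_{a,b}(z)|\leq\int_0^1r\,|\nabla^{n+1}p_{\varepsilon+r}(z)|\,dr\leq C\int_\varepsilon^2r^{-(n+1)/2}e^{-|z|^2/4r}dr.$$
This is at most $C(1+\log^+(1/|z|))$ for $n=1$, and at most $C(\varepsilon+|z|^2)^{-1/2}$ for $n=2$. By the inequalities of Burkholder-Davis-Gundy and of Minkowski, and by scaling,
$$\|Y_1\|_4^2+\|Y_2\|_4^2\leq C\int_0^1(1+|\log a|)^2da\leq C.$$
For $Y_3$, we apply the Burkholder-Davis-Gundy inequality in $\beta$, and then its version for martingales with values in the Hilbert space $L^2(da)$ in $\beta'$. Since $(\varepsilon+|z|^2)^{-1}\leq C\int_\varepsilon^\infty p_r(z)\,dr/r$, we obtain
$$\|Y_3\|_4^2\leq C\,\Big\|\int_0^{1-s}\!\!\int_0^s\frac{db\,da}{\varepsilon+|\beta_a+\beta'_b|^2}\Big\|_2\leq C\int_\varepsilon^\infty\|N_r\|_2\,\frac{dr}r,$$
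where $N_r:=\int_0^{1-s}\!\int_0^sp_r(\beta_a+\beta'_b)\,db\,da$.

As $N_r\leq1/r$, it remains to bound $\|N_r\|_2$ uniformly in $r$ and $s$. The function $G:=\int_0^1p_t\,dt$ is in $L^2(\R^2)$. The law of $(\beta_a,\beta_{a'})$, integrated in $a$ and $a'$, has a density bounded by
$$q(z_1,z_2):=G(z_1)G(z_2-z_1)+G(z_2)G(z_1-z_2),$$
and the same holds for $\beta'$. By Young's inequality,
$$E_\mu[N_r^2]\leq\int_{\R^4}\int_{\R^4}q(z)\,q(z')\,(p_r\otimes p_r)(z+z')\,dz\,dz'\leq\|q\|^2_{L^2(\R^4)}\leq4\|G\|_{L^2(\R^2)}^4.$$
\nqed

\subsection{The polymer as a strong solution}

\begin{theorem}\label{thmedwards}
For every $g>0$ we have $s(\nu^g)=0$. Thus the equation (\ref{SDE}) associated with the planar Edwards measure has a unique strong solution $U$. This map has an adapted inverse, and it is the unique solution to the causal Monge problem from $\mu$ to $\nu^g$.
\end{theorem}
\nproof Let $L$ be the density of $\nu^g$. Given a small $\theta>0$, set $\varepsilon:=\theta^{1/c}$ and $F:=Q_\theta\Gamma\in\DD_{2,1}$. The constants below depend neither on $\theta$ nor on $\ell$. By (\ref{varadhan}), (\ref{rot}) and Lemma~\ref{lemsilt},
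$$\|F-\Gamma\|_2\leq2\|\Gamma-\Gamma_\varepsilon\|_2+\omega_2(\Gamma_\varepsilon,\theta)\leq C\theta\sqrt{\log(1/\theta)}.$$
We have $\nabla F=\cos\theta\,Q_\theta\nabla\Gamma_\varepsilon+\nabla Q_\theta(\Gamma-\Gamma_\varepsilon)$. By (\ref{smooth}) and (\ref{varadhan}), the second term is bounded in $L^2(\mu,H)$. For the first one, we use $|h|_{H,\ell}\leq\ell^{1/4}(\int_0^1|\dot h_s|^4ds)^{1/4}$, Lemma~\ref{lemsilt}, and the fact that $Q_\theta$ is a contraction of $L^4(\mu)$. This gives
$$\big\||\nabla F|_{H,\ell}\big\|_2\leq C\ell^{1/4}\sqrt{\log(1/\theta)}+C.$$

Define $f:=e^{-gF}/E_\mu[e^{-g\Gamma}]$. By Jensen's inequality, $\|f\|_2\leq\|L\|_2$. Truncating the exponential, we see that $f\in\DD_{1,1}$, with $\nabla f=-gf\nabla F$. By the Cauchy-Schwarz inequality, for small $\theta$,
$$\|f-L\|_1\leq2g\|L\|_2\|F-\Gamma\|_2\leq\sqrt\theta,\qquad E_\mu\big[|\nabla f|_{H,\ell}\big]\leq C\ell^{1/4}\sqrt{\log(1/\theta)}+C.$$
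Theorem~\ref{thmbound}, applied along a sequence $\theta_n\to0$ with $\delta_n=\sqrt{\theta_n}$, yields $s(\nu^g)\leq C\ell^{1/4}$. Since $\ell\in(0,1]$ is arbitrary, $s(\nu^g)=0$. The other assertions follow as in the proof of Theorem~\ref{thmmain}. \nqed

\end{document}
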